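# Must-Link Labels in Convex Clustering: Sharp Thresholds and the Cost of One False Link

Claude

*Autonomous unpublished manuscript*

## Abstract

Lim, Chen and Xu (2017) cluster $n$ nodes from pairwise labels with a weighted semidefinite program. They show that error-free "must-link" labels suffice once each node has order $\log n$ of them. We determine what fewer must-links are worth to this program. We assume clusters of equal size $K$, and that the other labels are uniformly weak, with $\chi^2$-divergence between $n^{\varepsilon_0}/K$ and $n^{-\varepsilon_0}$ for some $\varepsilon_0>0$.

Suppose each node has $c$ random must-links on average. If all are correct, the best weights achieve exact recovery at the sharp threshold $K^2\chi^2=4n\,u(c)$, where $u(c)\sim e^{-c}$ counts components of the link graph. A single false link removes this exponential gain. For fixed $c$, the sharp threshold becomes $4n\,\varphi(c)$, where $\varphi(c)\ge 1/\max(1,c)$ is given by a Laplacian spectrum and equals $1$ for $c\le1$. For $1\ll c\le(1-\varepsilon)\log n$, we locate it between $4n/c^2$ and $4n/c$. The lower bounds hold for every weight function chosen in advance.

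**Keywords:** graph clustering, convex optimization, must-link constraints, exact recovery, robustness

## 1. Introduction

In graph clustering, most pairwise observations are weak evidence about whether two nodes belong together. A few may be certain, for instance because an expert has inspected the pair. We call an observation that places two nodes in the same cluster a *must-link*, or simply a *link*. All other observations are *soft labels*.

Lim, Chen and Xu (2017), henceforth LCX, treat both kinds in one framework. They assign a weight to each label and maximize the total weight over a convex relaxation of the set of clusterings. Their Theorem 9 allows arbitrarily large weights on labels that are never wrong.

Let the clusters have size $K$, let $\chi^2$ be the divergence between the in-cluster and cross-cluster soft labels, and let each node have $c$ links on average. In our setting, that theorem asks, up to constants, for

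$$K^2\chi^2\gtrsim n\log n\qquad\text{or}\qquad c\gtrsim\log n .$$

This leaves two questions. Do fewer than $\log n$ links per node help? And does it matter that the links are never wrong? We answer both for equal clusters and uniformly weak soft labels (Assumption A below).

Correct links help exponentially. The factor $n\log n$ can be replaced by $4d$, where $d$ is the number of further links needed to connect every cluster. For random links with $c=a\log n$ and $a<1$, this is $4n^{1-a}$. For random links, no weight function improves the constant 4.

The gain does not survive one mistake. Add a single link between two different clusters. Then for $c=a\log n$ with $a<1$, every weight function needs $K^2\chi^2\gtrsim n/\log^2n$. For fixed $c\le1$, the one false link cancels the whole benefit of about $cn/2$ correct ones. For $a>1$ it does no harm. Thus the condition $c\gtrsim\log n$ of LCX marks the point at which links give a polynomial gain that withstands an error.

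### 1.1 Related Work

Without side information, Chen and Xu (2016) and Hajek et al. (2016) bound the performance of convex relaxations with many clusters, up to constant factors. Guo et al. (2026) obtain the sharp tightness boundary for unweighted graphs with logarithmically many clusters. Their bulk condition corresponds to our constant 4, which also occurs in Banks et al. (2019). These thresholds involve no must-links and are not optimized over weight functions. Esmaeili et al. (2019) study semidefinite programming with revealed node labels for two clusters.

Contracting must-links is a familiar device (Ver Steeg et al., 2011; Rangapuram and Hein, 2012). Gui and Shen (2026) study how one wrong answer propagates when constraints are inferred from earlier answers. That mechanism is combinatorial, whereas ours comes from an optimality condition of the relaxation. To our knowledge, Theorem 9 of LCX is the best previous guarantee for their program with must-links, and no matching lower bound was known.

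Several of our tools come from earlier work. The dual certificate has the standard form used by Agarwal et al. (2015). Transforming the entries by a score function is known to help spectral methods (Perry et al., 2018). Our competing solutions use Gram perturbations and polynomials of the noise, as in Fan and Montanari (2017) and Guo et al. (2026). Building them from the likelihood ratio is in the spirit of pseudo-calibration (Barak et al., 2019).

## 2. Problem Setup and Algorithms

There are $n=rK$ nodes in $r\ge2$ clusters of size $K$. The cluster matrix $Y^*$ has $Y^*_{ij}=1$ when $i$ and $j$ share a cluster, and $Y^*_{ij}=0$ otherwise. Each pair has an independent soft label $L_{ij}$ in an arbitrary measurable space. Its law is $\mu$ within clusters and $\nu$ across clusters.

A graph $G$ of *true links* consists of in-cluster pairs, and a set $F$ of *false links* consists of cross-cluster pairs. On $G\cup F$ we observe the symbol $\star$ in place of the soft label. Both sets are fixed in advance, except in the *random-link model*. There, each in-cluster pair belongs to $G$ independently with probability $c/K$. With $F=\emptyset$, this is the setting of Section 3.5 of LCX with $s_\mu=c/K$.

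A weight function consists of a measurable real function $w$ on soft labels and a real weight $b$ for $\star$. It may depend on all model parameters, but not on the data. Let $W$ be the symmetric matrix of observed weights, with zero diagonal. Program (2) of LCX is

$$\max_Y\ \langle W,Y\rangle\quad\text{s.t.}\quad Y\succeq0,\quad 0\le Y_{ij}\le1\ \ \forall (i,j).\tag{1}$$

The weights *succeed* if $Y^*$ is the unique optimum with probability tending to one. We say that *all weights fail* if the supremum of this probability over weight functions tends to zero. All parameters may vary with $n$.

Define the divergence and the normalized score

$$\chi^2=\mathbb E_\nu\Big(\frac{d\mu}{d\nu}-1\Big)^2,\qquad \xi=\frac1\chi\Big(\frac{d\mu}{d\nu}-1\Big).$$

Then $\mathbb E_\nu\xi=0$, $\mathbb E_\nu\xi^2=1$ and $\mathbb E_\mu\xi=\chi$.

**Assumption A.** For some fixed $\varepsilon_0>0$,

$$n^{\varepsilon_0}/K\le\chi^2\le n^{-\varepsilon_0},\qquad\|\xi\|_\infty\le n^{o(1)}.$$

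We make this assumption throughout. It implies that $d\mu/d\nu=1+o(1)$ uniformly, so each soft label is weak. It also implies that $K$ soft labels together distinguish $\mu$ from $\nu$.

## 3. Theoretical Results

In all statements, $\varepsilon>0$ is an arbitrarily small constant.

### 3.1 Correct Links

In each cluster, set aside one largest connected component of $G$. Call the other components *loose*, and let $d=d(G)$ be their number. Thus $G$ has $d+r$ components.

**Theorem 1 (Correct Links)** *Suppose that Assumption A holds and $F=\emptyset$.*

*(a) For any $G$, if $K^2\chi^2\ge(4+\varepsilon)d$, then the weights $w=\xi-\eta\chi$ and $b=n^5$ succeed, where $\eta>0$ is a small constant depending on $\varepsilon$.*

*(b) Suppose that the number of isolated nodes of $G$ tends to infinity, and that the loose components contain $O(d)$ nodes in total. If $K^2\chi^2\le(4-\varepsilon)d$, then all weights fail.*

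The proof is in Section 5. For random links, set

$$u(c)=\sum_{k\ge1}\frac{k^{k-2}c^{k-1}e^{-ck}}{k!}.$$

This is the limiting number of components per node of an Erdős–Rényi graph with mean degree $c$. It equals $1-c/2$ for $c\le1$, and $u(c)\sim e^{-c}$ as $c\to\infty$.

**Corollary 2 (Random Links)** *In the random-link model with Assumption A and $F=\emptyset$, let $c=c_n$ be arbitrary. Suitable weights succeed if $K^2\chi^2\ge(4+\varepsilon)n\,u(c)$. All weights fail if $K^2\chi^2\le(4-\varepsilon)n\,u(c)$.*

This follows from Theorem 1 and Lemma 8(a) in the appendix, since $K^2\chi^2\to\infty$.

### 3.2 One False Link

Let $\rho_c$ be the limiting eigenvalue distribution of the Laplacian of an Erdős–Rényi graph with fixed mean degree $c$ (Bordenave and Lelarge, 2010). It has mean $c$ and an atom at zero. Define

$$\varphi(c)=\inf_{0\le\beta<1}\int\frac{\rho_c(d\lambda)}{1-\beta+\beta\lambda}.\tag{2}$$

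Jensen's inequality gives $\varphi(c)\ge1/\max(1,c)$, so $\varphi(c)=1$ for $c\le1$. The integral has derivative $1-c$ at $\beta=0$, so $\varphi(c)<1$ for $c>1$.

**Theorem 3 (One False Link)** *In the random-link model with Assumption A, let $F$ consist of any one prescribed cross-cluster pair.*

*(a) Let $c\ge0$ be fixed. Suitable weights succeed if $K^2\chi^2\ge(4+\varepsilon)n\,\varphi(c)$. All weights fail if $K^2\chi^2\le(4-\varepsilon)n\,\varphi(c)$.*

*(b) Let $c\to\infty$ with $c\le(1-\varepsilon)\log n$. Suitable weights succeed if $K^2\chi^2\ge(4+\varepsilon)n/c$. All weights fail if $K^2\chi^2\le(4-\varepsilon)n/c^2$.*

*(c) If $c\ge(1+\varepsilon)\log n$, the weights $w\equiv-3/K$ and $b=1$, which ignore the soft labels, succeed.*

*The two failure statements also hold for every prescribed nonempty $F$ with $|F|=o(K)$.*

The proof is in Section 5. We do not close the gap of a factor $c\le\log n$ in part (b).

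The mechanism is as follows. Write $-t$ for the mean cross-cluster soft weight. For $Y^*$ to be optimal, every node must have nonpositive total weight to every other cluster. One false link therefore forces $b\le Kt$, up to lower-order terms. Raising $t$ to accommodate a larger $b$ lowers the in-cluster weight of *every* node, including those with no links. Formula (2) is the optimal balance between these two effects.

Our competitors to $Y^*$ are positive semidefinite with unit diagonal, so they have the same nuclear norm as $Y^*$. All failure statements therefore apply to the nuclear-norm programs (3) and (4) of LCX as well.

## 4. Consequences and Applications

### 4.1 Models for the Soft Labels

On a finite label set, $\|\xi\|_\infty\le(\min_l\nu(l))^{-1/2}$. The condition on $\xi$ thus holds whenever every label has probability at least $n^{-o(1)}$. This covers dense planted partition, where $\chi^2=(p-q)^2/(q(1-q))$. It also covers partial observation at a constant rate, and a bounded number of dense independent or Markov snapshots.

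Gaussian labels with unit variance and a small mean shift are covered too, with $\chi$ asymptotic to the shift. Conditioning the labels to lie within $\log n$ of the cross-cluster mean gives $\|\xi\|_\infty=O(\log n)$, and changes the law of the data by $o(1)$ in total variation.

### 4.2 The Value of a Link

Within the range allowed by Assumption A, the critical value of $K^2\chi^2$ is as follows.

| Random links per node | All links correct | One false link |
|---|---|---|
| fixed $c\le1$ | $4n(1-c/2)$ | $4n$ |
| fixed $c>1$ | $4n\,u(c)$ | $4n\,\varphi(c)\ge4n/c$ |
| $c=a\log n$, $0<a<1$ | $4n^{1-a}$ | between $4n/c^2$ and $4n/c$ |
| $c=a\log n$, $a>1$ | no further condition | no further condition |

For example, take $K=n^{0.6}$ and $c=0.3\log n$. Correct links permit recovery with $\chi^2$ of order $n^{-0.5}$. After one label is changed to $\star$, every weight function needs $\chi^2\ge n^{-0.2-o(1)}$.

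Theorem 1 also applies to designed links. Suppose we reveal the cluster of half the nodes in every cluster, by linking them together. Then $d=n/2$, so the threshold falls only by a factor of two.

These lower bounds concern the convex program, and are not computational barriers. In the last example, one can assign each remaining node to the revealed group with the largest average score. By Hoeffding's inequality, this succeeds throughout the range of Assumption A.

## 5. Proof of Theorems 1 and 3

### 5.1 Notation

Let $J$ be the all-ones matrix, $P=I-Y^*/K$, and $\Lambda$ the Laplacian of $G$. Let $D$ be diagonal, with $D_{ii}=\sum_jY^*_{ij}W_{ij}$, and put $M=D-W$. Define $W^0,D^0,M^0$ in the same way from the soft labels of all pairs, including those hidden by links. Then

$$M=M^0+\sum_{ij\in G}(b-W^0_{ij})(e_i-e_j)(e_i-e_j)^\top-\sum_{ij\in F}(b-W^0_{ij})(e_ie_j^\top+e_je_i^\top).\tag{3}$$

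Obtain $L'$ from $L$ by replacing the in-cluster labels with fresh samples from $\nu$. Let $X_{ij}=\xi(L'_{ij})$ and $X_{ii}=0$. The entries of $X$ above the diagonal are i.i.d., with mean zero and variance one.

"With high probability" means with probability tending to one. We write $Z=\tilde O(y)$ if, for all fixed $\eta,C>0$, we have $\mathbb P(|Z|>n^\eta y)\le n^{-C}$ for large $n$. Error terms in matrix identities are measured in spectral norm.

### 5.2 Preliminary Lemmas

The first lemma is deterministic.

**Lemma 4** *(a) Let $\Gamma$ be symmetric and supported on cross-cluster pairs, and put $S=P(M+\Gamma)P$. If $S$ is positive definite on the range of $P$, and $S_{ij}+W_{ij}<0$ on all cross-cluster pairs, then $Y^*$ is the unique optimum of (1).*

*(b) If $Y^*$ is the unique optimum, then:*

1. *$D_{ii}>0$ for all $i$;*
2. *$\sum_{j\in C}W_{ij}\le0$ for every cluster $C$ and every $i\notin C$;*
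3. *$\langle M,Q\rangle\ge0$ for every $Q\succeq0$ that is nonnegative on cross-cluster pairs.*

**Proof** (a) The diagonal blocks of $M$ have zero row sums, so $S$ has the same diagonal blocks. Hence $S+W$ agrees with $D$ on these blocks, and $D_{ii}=S_{ii}>0$. For feasible $Y$,

$$\langle W,Y\rangle=\langle S+W,Y\rangle-\langle S,Y\rangle\le\operatorname{tr}D=\langle W,Y^*\rangle.$$

Equality forces a unit diagonal, zero cross-cluster entries and $PY=0$. These imply $Y=Y^*$.

(b) Write $Y^*$ as the Gram matrix of unit vectors $y_i$. Making $i$ a singleton changes the objective by $-2D_{ii}$, which gives item 1. Rotating $y_i$ by a small angle $\alpha>0$ towards the vector of $C$ changes it by $2\alpha\sum_{j\in C}W_{ij}+O(\alpha^2)$, which gives item 2.

For item 3, write $Q$ as the Gram matrix of vectors $z_i$ orthogonal to all the $y_j$. For small $\alpha>0$, the unit vectors $\sqrt{1-\alpha Q_{ii}}\,y_i+\sqrt\alpha\,z_i$ have a feasible Gram matrix. The objective changes by $-\alpha\langle M,Q\rangle+O(\alpha^2)$. ∎

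The second lemma bounds the noise by a quadratic form. Its shape comes from Lehner's formula in free probability (Lehner, 1999), and its Gaussian step is Gordon's comparison argument (see Davidson and Szarek, 2001).

We use the following result of Brailovskaya and van Handel (2024, Theorem 2.6). Let $A=A_0+\sum_iA_i$ be symmetric and $n\times n$, where $A_0$ is deterministic and the $A_i$ are independent, symmetric, centered and of norm at most $R$. Put

$$s^2=\|\mathbb E(A-A_0)^2\|,\qquad s_*^2=\sup_{\|x\|=\|y\|=1}\mathbb E\big(x^\top(A-A_0)y\big)^2.$$

With probability at least $1-ne^{-z}$, the spectrum of $A$ and that of a Gaussian matrix with the same mean and covariance are within Hausdorff distance

$$C\big(s_*z^{1/2}+R^{1/3}s^{2/3}z^{2/3}+Rz\big).\tag{4}$$

**Lemma 5** *Let $Z\succeq0$ be deterministic, with $\|Z\|\le n^{-\varepsilon_0}$ and $\|Z\|\operatorname{tr}Z=O(1)$, and let $Z^+$ be its pseudoinverse. With high probability, every $x$ in the range of $Z$ satisfies*

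$$x^\top Xx\le(1+o(1))\,x^\top Z^+x+(\operatorname{tr}Z)\|x\|^2.$$

**Proof** Let $X'$ be a GOE matrix with off-diagonal variance one, and let $g$ be a standard Gaussian vector. For unit vectors $x,y$,

$$\mathbb E(x^\top X'x-y^\top X'y)^2=4(1-\langle x,y\rangle^2)\le4\|x-y\|^2.$$

Taking suprema over unit vectors in the range of $Z$, the Sudakov–Fernique inequality gives

$$\mathbb E\sup_x\,(x^\top X'x-x^\top Z^+x)\le\mathbb E\sup_x\,(2\langle g,x\rangle-x^\top Z^+x)\le\mathbb E\,g^\top Zg=\operatorname{tr}Z.$$

By Gaussian concentration, the supremum on the left is at most $\operatorname{tr}Z+\log n$ with high probability. Setting the diagonal of $X'$ to zero costs at most another $\log n$. After doing so,

$$\lambda_{\max}\big(Z^{1/2}X'Z^{1/2}-(\operatorname{tr}Z)Z\big)\le1+2\|Z\|\log n.$$

For the same matrix with $X$ in place of $X'$, we have $R\le n^{o(1)}\|Z\|$, $s_*=O(\|Z\|)$ and $s^2\le2\|Z\|\operatorname{tr}Z$. Hence (4) is $o(1)$ at $z=2\log n$. ∎

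The third lemma reduces an arbitrary successful weight function to a well-behaved one. Append an independent uniform variable to each label to break ties. For $0<\zeta\le1/100$, let $A_+$ and $A_-$ be disjoint sets of $\nu$-probability $\zeta/K$ on which $w$ is largest and smallest, respectively.

Let $\bar w$ be $w$ clipped at the corresponding quantiles $h_-\le h_+$. Thus $\bar w=h_+\le w$ on $A_+$, $\bar w=h_-\ge w$ on $A_-$, and $\bar w=w$ elsewhere. Put

$$t=-\mathbb E_\nu\bar w,\qquad\Delta=\mathbb E_\mu\bar w-\mathbb E_\nu\bar w,\qquad\sigma^2=\operatorname{Var}_\nu\bar w.$$

By Cauchy–Schwarz, $|\Delta|\le\chi\sigma$.

**Lemma 6** *Let $G$ and $F$ be deterministic, with $|F|=o(K)$, and let the number of nodes touching no link tend to infinity. Suppose that $Y^*$ is the unique optimum with probability bounded away from zero. Then, for some $\zeta=\zeta_n\to0$, we have $\Delta>0$ and*

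$$\sqrt K\sigma+\|\bar w\|_\infty=o(K\Delta),\qquad -o(\Delta)\le t\le(1+o(1))\Delta.\tag{5}$$

*If $F\ne\emptyset$, then also $b\le Kt+o(K\Delta)$.*

**Proof** Let $Z_\nu$ be a sum of $K$ independent copies of $w$ under $\nu$. Let $Z_\mu$ be a sum of $K-1$ copies under $\mu$.

Apply items 1 and 2 of Lemma 4(b) to the $N\to\infty$ nodes without links, choosing one other cluster for each. In either family of conditions, each label occurs at most twice. The generalized Hölder inequality (Finner, 1992) therefore bounds the probability of recovery by both $\mathbb P(Z_\mu>0)^{N/2}$ and $\mathbb P(Z_\nu\le0)^{N/2}$. Hence

$$\mathbb P(Z_\nu>0)\to0,\qquad\mathbb P(Z_\mu\le0)\to0.\tag{6}$$

Fix $\zeta$ and put $v=\sqrt K\sigma$. Since $\nu(A_\pm)=\zeta/K$, we have $\|\bar w+t\|_\infty\le v/\sqrt\zeta$. By Chebyshev's inequality, with probability at least $1/2$, each sum contains no label from $A_\pm$ and is within $2v$ of the mean of its clipped version. Thus (6) gives

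$$Kt\ge-2v,\qquad(K-1)(\Delta-t)>-2v.\tag{7}$$

These inequalities rule out $v=0$, which would imply $\Delta=0$.

We claim that $K\Delta/v\to\infty$. Otherwise, along a subsequence, (7) shows that $K\Delta$ and $Kt$ are both $O(v)$. We may also assume that $h_+/v\to a_+\ge0$ and $h_-/v\to-a_-\le0$.

Condition either sum on containing exactly $k_+$ labels from $A_+$ and $k_-$ from $A_-$. For fixed $k_\pm$, this event has probability bounded away from zero. The remaining terms have total mean $O(v)$ and total variance $O(v^2)$, with constants independent of $k_\pm$. There are three cases.

- If $a_+>0$, take $k_+$ large and $k_-=0$. Then $Z_\nu>0$ with conditional probability at least $1/2$.
- If $a_->0$, take $k_-$ large and $k_+=0$. Then $Z_\mu<0$ with conditional probability at least $1/2$.
- If $a_+=a_-=0$, take $k_\pm=0$. The terms of $Z_\nu$ are then uniformly $o(v)$ and have total variance $(1+o(1))v^2$. By the central limit theorem, $Z_\nu>0$ with probability bounded away from zero.

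Each case contradicts (6), which proves the claim. Now let $\zeta\to0$ slowly enough that $v/\sqrt\zeta=o(K\Delta)$. Together with (7), this gives (5).

Finally, suppose that some node has $k$ false links into a cluster, where $1\le k=o(K)$. Its other weights to that cluster sum to $-Kt+o(K\Delta)$ with high probability. Item 2 of Lemma 4(b) gives $kb\le Kt+o(K\Delta)$. Since $t\ge-o(\Delta)$, the bound on $b$ follows. ∎

The last lemma controls the matrices used in the lower bounds.

**Lemma 7** *Let $n^{\varepsilon_0}\le m\le n$, and let $\tilde X,\Omega$ be symmetric $m\times m$ matrices with zero diagonal. Suppose that the pairs $(\tilde X_{kl},\Omega_{kl})$, $k<l$, are independent and centered, with*

$$|\tilde X_{kl}|\le n^{o(1)},\qquad\mathbb E\,\Omega_{kl}^2\le\sigma^2,\qquad\mathbb E\,\tilde X_{kl}\Omega_{kl}=0.$$

*Let $H$ be deterministic, symmetric and block diagonal, with at most $n^{o(1)}$ nonzero entries per row, each of magnitude at most $n^{o(1)}$. For a fixed polynomial $f$, put $Q_0=f(\tilde X/\sqrt m-H)$. Then:*

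*(a) $(Q_0)_{kl}=\tilde O(m^{-1/2})$ whenever $k$ and $l$ lie in different blocks;*

*(b) $\mathbb E\langle Q_0,\Omega\rangle^2\le n^{o(1)}m^2\sigma^2$.*

**Proof** It suffices to treat one product containing $h$ factors $\tilde X/\sqrt m$ and a fixed number of factors $H$. Expand its moments as sums over walks, and group the terms by their finitely many patterns of equal indices. A term has zero expectation unless each pair used by an $\tilde X$-step or $\Omega$-step is used at least twice by such steps.

Merge indices joined by $H$-steps into *classes*. Once one index of a class is chosen, there are at most $n^{o(1)}$ choices for the others. The pairs used by random steps form a graph on the classes.

(a) The $2p$-th moment involves $2p$ walks from $k$ to $l$, and these endpoints belong to different classes. Suppose there are $g$ other classes. Choose a spanning forest with two trees, rooted at the classes of $k$ and $l$. Its $g$ edges account for at least $2g$ random steps. Each walk also makes a step between the two trees. Hence $2g+2p\le2ph$, and the pattern contributes at most $n^{o(1)}m^{g-ph}\le n^{o(1)}m^{-p}$. Markov's inequality with large $p$ proves (a).

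(b) The second moment involves two closed walks, each with $h$ steps in $\tilde X$ and one in $\Omega$. There are at most $h+1$ distinct pairs, and hence at most $h+3$ classes. Equality requires the two walks to be disjoint and every pair to be used exactly twice. Each $\Omega$-step is then paired with one $\tilde X$-step, and the expectation vanishes. Every other pattern contributes at most $n^{o(1)}\sigma^2m^{(h+2)-h}$. ∎

### 5.3 Proof of the Recovery Guarantees

Put $\tau=K\chi/2$. Assumption A gives $\tau^2\ge Kn^{\varepsilon_0}/4$. Take $w=\xi-t$ with $t=O(\chi)$. Then

$$W^0=\chi(Y^*-I)-t(J-I)+X+E,$$

where $E$ is block diagonal with independent centered entries of magnitude at most $n^{o(1)}$. The scalar and matrix Bernstein inequalities give $\|E\|=\tilde O(\sqrt K)$ and $D^0_{ii}=(K-1)(\chi-t)+\tilde O(\sqrt K)$. Therefore, with high probability,

$$PM^0P=P\big((2\tau-Kt)I-X\big)P+o(\tau).\tag{8}$$

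On a cross-cluster block, an entry of $W^0-PW^0P$ is a row average plus a column average minus the block average. So, with high probability and uniformly over cross-cluster pairs,

$$(PM^0P+W^0)_{ij}=-t+\tilde O(K^{-1/2})=-t+o(\chi).\tag{9}$$

**Theorem 1(a).** Take $t=\eta\chi$ and $\Gamma=0$. The cross-cluster condition of Lemma 4(a) follows from (9).

The space $V=\ker\Lambda\cap\operatorname{range}P$ has dimension $d$. Apply Lemma 5 with $Z$ equal to $1/\tau$ times the projection onto $V$. By (8), the smallest eigenvalue of $M^0$ restricted to $V$ is at least

$$(1-2\eta-o(1))\tau-d/\tau.$$

Since $d\le\tau^2/(1+\varepsilon/4)$, this exceeds 1 for small $\eta$ and large $n$.

By (3), $M\succeq M^0+(b/2)\Lambda$. The nonzero eigenvalues of $\Lambda$ are at least $K^{-2}$, and $\|M^0\|\le n^{1+o(1)}$. With $b=n^5$ we have $b/(2K^2)>\|M^0\|+\|M^0\|^2$. A Schur complement then shows that $M$ is positive definite on the range of $P$. Lemma 4(a) applies.

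**Theorem 3(a) and (b).** By (2) and Lemma 8(b,c), there is a fixed $\beta\in[0,1)$ such that, with high probability,

$$Z=\tau^{-1}\big((1-\beta)I+\beta\Lambda\big)^{-1}\quad\text{satisfies}\quad\operatorname{tr}Z\le\frac{\tau}{1+\varepsilon/8}.$$

Condition on such a $G$, with maximum degree $O(\log n)$. For a small constant $\eta>0$, choose

$$b=(1+\eta)\beta\tau,\qquad Kt=b+\eta\tau.$$

Let $\{i_0,j_0\}$ be the false link, $I_0$ the projection onto these two coordinates, and $I_1=I-I_0$. We use $\Gamma$ to cancel the noise in these two rows, which makes room for the false link. Write

$$X=I_1XI_1+\sum_{i\in\{i_0,j_0\}}(e_ix_i^\top+x_ie_i^\top),\qquad\Gamma_0=\frac1{\eta\tau}\sum_{i\in\{i_0,j_0\}}x_ix_i^\top,$$

where $\|x_i\|_\infty\le n^{o(1)}$. Then $X\preceq I_1XI_1+\eta\tau I_0+\Gamma_0$.

Apply Lemma 5 to $I_1ZI_1$. Since $(I_1ZI_1)^+\preceq Z^{-1}$ by the Schur complement formula, we obtain

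$$X-\Gamma_0\preceq(1+\eta)Z^{-1}+(\operatorname{tr}Z)I_1+\eta\tau I_0.\tag{10}$$

Let $\Gamma$ be the cross-cluster part of $\Gamma_0$, minus $\chi(e_{i_0}e_{j_0}^\top+e_{j_0}e_{i_0}^\top)$. The entries of $\Gamma_0$ are at most $n^{o(1)}/\tau=o(\chi)$ in magnitude, so $\|\Gamma-\Gamma_0\|=o(\tau)$.

Equation (3) gives $M\succeq M^0+b\Lambda-bI_0-o(\tau)I$. Also, $(1+\eta)Z^{-1}=((1+\eta)\tau-b)I+b\Lambda$. Combining these with (8) and (10), on the range of $P$ we have

$$M+\Gamma\succeq(1-2\eta-o(1))\tau I-(b+\eta\tau)I_0-(\operatorname{tr}Z)I_1.$$

Because $\beta<1$, the right side is positive definite for small $\eta$.

It remains to check the cross-cluster entries of $S+W$. Relative to (9), the false link adds at most $b/K+o(\chi)$ to each entry, except at $\{i_0,j_0\}$, where it adds at most $2b/K+o(\chi)$. The matrix $P\Gamma P$ contributes $-\chi+o(\chi)$ at that pair and $o(\chi)$ elsewhere. Since $b/K\le\chi$, every entry is at most

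$$-t+b/K+o(\chi)=-\eta\chi/2+o(\chi)<0.$$

Lemma 4(a) applies again.

**Theorem 3(c).** Take $\Gamma=0$. On the range of $P$, equation (3) gives $M\succeq(1+3/K)(\Lambda-I)-3I$. This is positive definite with high probability by Lemma 8(d). Each cross-cluster entry of $S+W$ is at most $-3/K+2(1+3/K)/K<0$. ∎

### 5.4 Proof of the Lower Bounds

We treat Theorem 1(b) and the failure statements of Theorem 3 together. Suppose that, along a subsequence, some weights recover $Y^*$ with probability bounded away from zero.

For random links, Lemma 8 and Markov's inequality let us fix graphs $G$ for which this remains true conditionally. We can choose them so that the degree, moment and convergence statements of Lemma 8(b) hold deterministically for the clusters chosen below. We can also require that the number of nodes touching no link tends to infinity, since $F$ touches only $o(n)$ prescribed nodes. Lemma 6 then applies. We will construct a matrix $Q$ that violates item 3 of Lemma 4(b) with high probability.

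**Step 1: choosing cells.** We choose $m_0$ disjoint sets of nodes, called *cells*, and put $\theta=K\chi/\sqrt{m_0}$.

- For Theorem 1(b), take the $\lceil K^2\chi^2/(4-\varepsilon)\rceil\le d$ smallest loose components. Then $\theta^2\to4-\varepsilon$.
- For Theorem 3, put $\varphi_n=\varphi(c)$ in part (a) and $\varphi_n=c^{-2}$ in part (b). Take the individual nodes of the first $\lceil K\chi^2/((4-\varepsilon)\varphi_n)\rceil\le r$ clusters. Then $\theta^2\sim(4-\varepsilon)\varphi_n$.

In each case the cells contain $O(m_0)$ nodes, and Assumption A gives

$$Kn^{\varepsilon_0}/4\le m_0\le K^2n^{-\varepsilon_0+o(1)}.\tag{11}$$

Rescale all weights so that $K\Delta=\theta$. Passing to a subsequence, let $t/\Delta\to\beta\in[0,1]$. By Lemma 6,

$$\Delta/\chi=m_0^{-1/2},\qquad\sqrt K\sigma+\|\bar w\|_\infty=o(\theta),\qquad |t|+\Delta=O(\chi\sigma).\tag{12}$$

If $F\neq\emptyset$, then also $b\le(\beta+o(1))\theta$.

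Discard a cell if it has more than $\log n$ nodes, touches a false link, or contains a node with an in-cluster soft label in $A_+\cup A_-$. Since $\zeta\to0$, the number of remaining cells is $m=(1-o_P(1))m_0$. This selection is independent of $L'$.

Let $U$ be the $n\times m$ matrix whose columns are the normalized indicators of the remaining cells. Let $\tilde X$ be $U^\top XU$ with its diagonal set to zero. Its entries above the diagonal are independent, with variance one and magnitude at most $n^{o(1)}$. Define

$$H=\beta\theta\,U^\top\Lambda U,\qquad B=\tilde X/\sqrt m-H.$$

In Theorem 1(b), $H=0$. In Theorem 3, Lemma 8(b) and interlacing show that the eigenvalue distribution of $H$ has bounded moments and converges to a law $\rho$.

By Pastur's theorem, the eigenvalue distribution of $B$ then converges in probability to a law $\kappa$. Its transform $g(z)=\int(z-x)^{-1}\kappa(dx)$ satisfies

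$$g(z)=\int\frac{\rho(d\lambda)}{z-g(z)+\lambda}.\tag{13}$$

(See Pastur, 1972. The case of non-diagonal $H$ follows by Lindeberg replacement, as in Chatterjee, 2006, and orthogonal invariance of the GOE.) The moments converge too, because all normalized Schatten norms of $B$ are bounded in probability.

**Step 2: constructing $Q$.** Let $f$ be a fixed nonnegative polynomial, to be chosen in Step 4. Put

$$Q_0=f(B),\qquad\delta=n^{\varepsilon_0/4}/\sqrt m,\qquad Q_1=Q_0+\delta J.$$

Then $\|Q_0\|_F=O_P(\sqrt m)$. By (11), both $\delta\sqrt K$ and $\delta m/K$ tend to zero polynomially. By Lemma 7(a), with high probability, all entries of $Q_1$ between cells of different clusters lie in $[0,2\delta]$.

Call such a pair of cells *bad* if a label between them belongs to $A_-$. Define

$$Q_2=Q_1+\sum_{\{k,l\}\text{ bad}}(Q_1)_{kl}(e_k-e_l)(e_k-e_l)^\top,\qquad Q=UQ_2U^\top.$$

With high probability, $Q$ is positive semidefinite and nonnegative on cross-cluster pairs. It vanishes on cross-cluster pairs with a label in $A_-$, and on false links.

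Each cell belongs to $\tilde O(m/K)$ bad pairs, and there are $O_P(m^2/K)$ bad pairs in total. Hence the diagonal of $Q_2-Q_1$ is uniformly $o_P(1)$, and its off-diagonal part has Frobenius norm $O_P(\delta m/\sqrt K)$. The in-cluster parts of $Q$ and of $UQ_1U^\top$ both have Frobenius norm $O_P(\sqrt m+\delta\sqrt{mK})=O_P(\sqrt m)$.

**Step 3: evaluating $\langle M,Q\rangle$.** By (3),

$$\langle M,Q\rangle=\sum_iD^0_{ii}Q_{ii}+\sum_{ij\in G}(b-W^0_{ij})(Q_{ii}+Q_{jj}-2Q_{ij})-\langle W^0,Q\rangle.\tag{14}$$

We bound the three terms in turn.

*The diagonal term.* Clipping does not affect the in-cluster weights of retained nodes. Over all nodes in the original cells, the squared deviations of the clipped row sums from $(K-1)(\Delta-t)$ add up to $O_P(mK\sigma^2)=o_P(m)$. By Cauchy–Schwarz, the first term of (14) is

$$(1-\beta)\theta\operatorname{tr}Q_0+o_P(m).\tag{15}$$

*The link term.* In Theorem 1(b), this term vanishes because the cells are components of $G$. In Theorem 3, each factor $Q_{ii}+Q_{jj}-2Q_{ij}$ is nonnegative. When it is nonzero, one endpoint is retained, so $|W^0_{ij}|=o(\theta)$. The term is therefore at most

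$$(\beta+o(1))\,\theta\langle\Lambda,Q\rangle=\langle H,Q_0\rangle+o_P(m).\tag{16}$$

For the equality, note that $\theta U^\top\Lambda U$ has Frobenius norm $O(\sqrt m)$, and that its entries have absolute sum $O(m)$. On its support, $Q_2-Q_0$ is uniformly $o_P(1)$.

*The soft term.* On cross-cluster pairs, $W^0_{ij}Q_{ij}\ge\bar w(L'_{ij})Q_{ij}$. Indeed, $Q_{ij}\ge0$, and $Q_{ij}=0$ wherever $w<\bar w$.

By (12), $\bar w$ has second moment $O(\sigma^2)$ under both laws. By Cauchy–Schwarz, replacing $Q_2$ with $Q_1$ on cross-cluster pairs costs

$$O_P(m\sigma\cdot\delta m/\sqrt K)=o_P(m).$$

Likewise, the in-cluster pairs contribute at most $O_P(\sigma\sqrt{mK}\cdot\sqrt m)=o_P(m)$ in absolute value, with either their actual or their resampled labels. Consequently,

$$\langle W^0,Q\rangle\ge\sum_{i,j\text{ in distinct cells}}\bar w(L'_{ij})\,(UQ_1U^\top)_{ij}-o_P(m).$$

In $L^2(\nu)$, decompose

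$$\bar w=-t+(\Delta/\chi)\,\xi+\omega,$$

where $\omega$ is orthogonal to $1$ and $\xi$, and $\mathbb E_\nu\omega^2\le\sigma^2$. Since $t=O(1/K)$, the constant contributes $O_P((\delta m^2+m\sqrt K)/K)=o_P(m)$.

Form $\Omega$ from $\omega$ in the same way as $\tilde X$ was formed from $\xi$. Lemma 7(b) gives $\langle\Omega,Q_0\rangle=O_P(n^{o(1)}m\sigma)=o_P(m)$. The contributions of $\delta J$ to the $\xi$ and $\omega$ terms are $o_P(m)$ by Chebyshev's inequality. Using $\Delta/\chi=m_0^{-1/2}$, we conclude that

$$\langle W^0,Q\rangle\ge\langle\tilde X/\sqrt m,Q_0\rangle-o_P(m).\tag{17}$$

Put $x_0=\lim(1-\beta)\theta$. Equations (14)–(17) give

$$\frac1m\langle M,Q\rangle\le\int(x_0-x)f(x)\,\kappa(dx)+o_P(1).\tag{18}$$

**Step 4: choosing $f$.** We first show that $\kappa$ has positive mass above $x_0$.

In Theorem 1(b), $\kappa$ is the semicircle law on $[-2,2]$ and $x_0<2$. In Theorem 3(b), $x_0=0$ and $\rho$ is a point mass at $\beta\sqrt{4-\varepsilon}<2$. There, $\kappa$ is the semicircle law shifted left by less than 2.

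In Theorem 3(a), write $\theta$ for its limit $\sqrt{(4-\varepsilon)\varphi(c)}$. Suppose that $\kappa$ is supported on $(-\infty,x_0]$, and put $y(z)=z-g(z)$. For large real $z$, equation (13) reads

$$g(z)=\int\frac{\rho_c(d\lambda)}{y(z)+\beta\theta\lambda}.$$

As $z$ decreases towards $x_0$, this identity persists by analytic continuation for as long as $y(z)>0$. It implies $y(z)\ge\rho_c(\{0\})/g(z)$, so $y$ cannot reach zero on $(x_0,\infty)$. Hence, for every $z>x_0$, definition (2) gives

$$z+\beta\theta=y(z)+\beta\theta+g(z)\ge y(z)+\beta\theta+\frac{\varphi(c)}{y(z)+\beta\theta}\ge2\sqrt{\varphi(c)}.$$

Letting $z\downarrow x_0=(1-\beta)\theta$ yields $\theta^2\ge4\varphi(c)$, a contradiction.

In all three cases, Lemma 8(b) and the triangle inequality for Schatten norms bound the $p$-th absolute moment of $\kappa$ by $(Cp)^p$. Thus $\kappa$ has an exponential moment, and polynomials are dense in $L^2((1+|x|)\kappa)$.

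Choose a polynomial $q$ close to the indicator of $(x_0,\infty)$ in this space, and take $f=q^2$. The integral in (18) is then negative. So $\langle M,Q\rangle<0$ with high probability, which contradicts Lemma 4(b). ∎

## 6. Conclusion

For equal clusters and uniformly weak soft labels, we have determined how far the guarantee of LCX for random, correct must-links can be improved. The number of nodes is replaced by the number of missing links, with the sharp constant 4. The improvement relies on the links being error-free. Below $(1-\varepsilon)\log n$ links per node, one false link reduces an exponential gain in $c$ to a gain that is at most quadratic.

The exact threshold in Theorem 3(b) remains open. So does the case of soft labels that are rare but individually informative. In particular, Assumption A excludes reliable cannot-link labels, which might offset a false link without penalizing in-cluster pairs.

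## Appendix A. The Random Link Graph

**Lemma 8** *In the random-link model with $K\ge n^{\varepsilon_0}$, the following hold.*

*(a) We have $d=(1+o_P(1))\,n\,u(c)+O_P(1)$. If $n\,u(c)\to\infty$, then with high probability the number of isolated nodes tends to infinity and the loose components contain $O(d)$ nodes.*

*(b) If $c=O(\log n)$, the maximum degree is $O(\log n)$ with high probability. On any prescribed nonempty set of clusters, each moment of the eigenvalue distribution of $\Lambda/\max(1,c)$ has bounded expectation. For fixed $c$, the eigenvalue distribution of $\Lambda$ converges in probability to $\rho_c$, whose $p$-th moment is at most $(Cp)^p$. For $c\to\infty$, that of $\Lambda/c$ converges to a point mass at 1.*

*(c) If $c\to\infty$, $c=O(\log n)$ and $\beta\in(0,1)$ is fixed, then*

$$\operatorname{tr}\big((1-\beta)I+\beta\Lambda\big)^{-1}=(1+o_P(1))\frac{n}{\beta c}.$$

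*(d) If $c\ge(1+\varepsilon)\log n$, the smallest eigenvalue of $\Lambda$ on the range of $P$ tends to infinity in probability.*

**Proof** (a) By passing to subsequences, we may assume that $c$ converges or tends to infinity. In the first case, the claim follows from the laws of large numbers for components and isolated nodes (Erdős and Rényi, 1960), averaged over the clusters.

Now let $c\to\infty$ with $c\le2\log n$. The number of isolated nodes has mean $(1+o(1))ne^{-c}$ and variance $O(ne^{-c})$. Counting spanning trees, the expected number of nodes in components of size between $2$ and $K/2$ is at most

$$n\sum_{k=2}^{K/2}e^kc^{k-1}e^{-ck(1-k/K)}=o(ne^{-c}).$$

Every loose component has size at most $K/2$. With high probability every cluster contains a link, so every isolated node is loose. The claim follows. For $c>2\log n$, monotonicity gives $d=0$ with high probability.

(b) The degree bound follows from Chernoff's inequality. Let $D_G$ and $A_G$ be the degree and adjacency matrices. Since $0\preceq\Lambda\preceq2D_G$, we have $\operatorname{tr}\Lambda^p\le2^p\operatorname{tr}D_G^p$. The degrees are binomial, which gives the moment bounds. Convergence for fixed $c$ follows from Bordenave and Lelarge (2010), averaged over the clusters.

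For $c\to\infty$, both $\operatorname{tr}(D_G-cI)^4$ and $\operatorname{tr}A_G^4$ have expectation $O(c^2)$ per node. The same is therefore true of $\operatorname{tr}(\Lambda-cI)^4$. For fixed $\eta>0$, the expected fraction of eigenvalues outside $[(1-\eta)c,(1+\eta)c]$ is thus $O(c^{-2})$.

(c) The exceptional eigenvalues just counted contribute $O_P(n/c^2)$ to the trace. Each other eigenvalue contributes $(1+O(\eta)+o(1))/(\beta c)$. Let $\eta\to0$.

(d) For a small constant $\eta>0$, Chernoff's inequality and a union bound show that all degrees are at least $\eta c$ with high probability. In each cluster, $\|A_G-\mathbb EA_G\|=O(\sqrt c)$ with probability at least $1-K^{-C}$, for any fixed $C$ (Lei and Rinaldo, 2015, Theorem 5.2). This holds in all clusters at once for large $C$. Since $\mathbb EA_G\preceq0$ on the range of $P$, we have $\Lambda\succeq(\eta c-O(\sqrt c))I$ there. ∎
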